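\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RF}{\mathsf{RF}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\GCV}{\mathrm{GCV}}
\newcommand{\one}{\mathbf 1}

\title{Gaussian Random Features with Lipschitz Activations:\\ Log-Free Kernel Approximation for Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

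\begin{document}
\maketitle

\begin{abstract}
We study the conjugate kernel $K_N$ of a width-$N$ layer with Gaussian weights and an $L$-Lipschitz activation, and compare it with its expectation $K$. For every set of $n$ unit vectors, in any dimension, we prove that
$\E\sup_{\|v\|=1}|(v^\top K_Nv)^{1/2}-(v^\top Kv)^{1/2}|\le CL\sqrt{n/N}$
with an absolute constant $C$. A width of order $L^2n/(\lambda\varepsilon^2)$ therefore gives a $(1\pm\varepsilon)$ spectral approximation of $K+\lambda\Id$ with probability $0.99$. The earlier bounds known to us need an extra logarithmic factor or a restriction on the data. The rate is optimal for large $n\le N$ when the least eigenvalue of $K$ is bounded below. We deduce log-free comparisons between random feature and kernel ridge regression for training errors, for cross-validations and, under a second-moment condition on the labels, for generalization errors. These results come from a deviation inequality for Lipschitz images of a Gaussian vector, which extends the Gaussian sample covariance bound of Koltchinskii and Lounici. Its proof combines Gaussian isoperimetry with a refinement of Rudelson's inequality.
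\end{abstract}

\section{Introduction}

Random features replace a kernel by an average of finitely many rank-one terms \cite{RR07}. They also describe a two-layer network whose first layer is left at its random initialization,
\[
f_\theta(x)=\frac1{\sqrt N}\,\theta^\top\sigma(Wx),\qquad W\in\R^{N\times d},\quad\theta\in\R^N .
\]
Fitting $\theta$ with a ridge penalty is called random feature ridge regression (RFRR). For inputs $X=[x_1,\dots,x_n]\in\R^{d\times n}$, the fit is governed by the conjugate kernel (CK) and its mean,
\begin{equation}\label{eq:CK}
K_N=\frac1N\sigma(WX)^\top\sigma(WX),\qquad K=\E K_N .
\end{equation}
As $N\to\infty$, RFRR converges to kernel ridge regression (KRR). The basic question is how large $N$ has to be.

The usual way to answer it is to prove a relative bound
\begin{equation}\label{eq:goal}
\big\|K_\lambda^{-1/2}(K_N-K)K_\lambda^{-1/2}\big\|\le\varepsilon,\qquad K_\lambda=K+\lambda\Id,
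\end{equation}
because \eqref{eq:goal} controls the regression problem for all labels at once. For bounded features and arbitrary data, the matrix Bernstein inequality gives \eqref{eq:goal} at width $n/(\lambda\varepsilon^2)$ times a logarithm \cite{Bac17,AKM17,RR17}. Wang and Zhu \cite{WZ23} treat activations of polynomial growth and deterministic, nearly orthogonal data. They prove \eqref{eq:goal} down to $\lambda=0$, with $\varepsilon$ of order $\sqrt{n/N}$ times a power of $\log N$. From it they derive their comparisons of training errors, cross-validations and generalization errors.

For general sums of rank-one matrices the logarithm is necessary, because of the coupon collector effect. The standard ways to remove it assume that the linear functionals of a feature vector have equivalent moments. Neural features on arbitrary data do not have this property. Take three distinct unit vectors in a plane, within a small angle $\vartheta$ of each other, and a relation $\sum_iv_ix_i=0$. The function $\sum_iv_i\operatorname{ReLU}(\ip w{x_i})$ is nonzero, but it vanishes with probability at least $1-\vartheta/\pi$.

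We show that for Gaussian weights and Lipschitz activations the logarithm is nevertheless unnecessary, for every dataset.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:main}, concerns a Lipschitz map $F$ of a Gaussian vector $Z$. It bounds the deviation of the sample second-moment matrix of $F(Z)$ by the same quantity that governs the sample covariance of $Z$. No moment equivalence is assumed, and no dimension appears.

For Gaussian weights, an $L$-Lipschitz activation and unit-length inputs, this gives \eqref{eq:goal} with probability $0.99$ once
\[
N\ge\frac{CL^2n}{\varepsilon^2\,(\lambda+\lambda_{\min}(K))},\qquad 0<\varepsilon<1,
\]
on one event for all $\lambda$ (Theorem~\ref{thm:CK}). For Lipschitz activations, we thereby remove the logarithms from the RFRR--KRR comparisons of \cite{WZ23}. Near-orthogonality is replaced by an explicit dependence on $\lambda+\lambda_{\min}(K)$ and, for the generalization error, on the second moments of the labels (Theorems~\ref{thm:train} and~\ref{thm:test}).

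We prove matching lower bounds when $\lambda_{\min}(K)$ is bounded below. We also show that features which are only Lipschitz in the weights can require an extra factor $\sqrt{\log n}$. The results are stated in Section~\ref{sec:main} and proved in Appendix~\ref{sec:proofs}.

\subsection{Related Work}

\paragraph{Concentration of Random Feature Kernels}
The closest results are \cite[Proposition C.1]{WZ23} and the bounds of \cite{Bac17,AKM17,RR17} described above. A lower bound of order $n/\lambda$ for Fourier features is given in \cite{AKM17}. Recent spectral approximation guarantees, such as \cite{Bou26}, still rest on the matrix Bernstein inequality. Log-free bounds for Lipschitz activations appear in \cite{WZ24}, but they carry a factor $\|X\|^2$, which is at least $n/d$ for unit vectors. Random inputs with a prescribed distribution are treated in \cite{MMM22,MZ22}, and rank guarantees for separated data in \cite{BRS26}.

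\paragraph{Nonlinear Random Matrices}
When $N\asymp n$, much finer spectral information is available for well-spread data \cite{LLC18,FW20}, including local laws \cite{FMPW26,MM26}. These works assume a bound on $\|X\|$ or the concentration of quadratic forms in the features. Neither holds for general data.

\paragraph{Covariance Estimation without Logarithms}
Rudelson's inequality \cite{Rud99} applies to all bounded vectors and loses a logarithm. The loss has been removed for Gaussian and sub-Gaussian vectors \cite{KL17,LMPV17}, for log-concave vectors \cite{ALPT10}, and under moment equivalence \cite{SV13,Tik18,AZ22}. The universality bounds of \cite{BvH24} contain the norm of one summand times a logarithm, so they do not reach $N\asymp n/\lambda$.

\paragraph{Sources of the Method}
Norms of submatrices with few columns are a classical tool in covariance estimation \cite{Bou99,ALPT10}. That inner products slightly smaller than $1/\log n$ can remove a logarithm is known from random paving \cite{BT91,Tro08}. Splitting an operator into raising and lowering parts is standard for noncommutative Khintchine inequalities \cite{HP93}. Conditioning on a noisy observation, at a cost measured by a determinant, comes from stochastic localization \cite{Eld20,EM22}. Our symmetrization step follows \cite{Rud99}.

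\section{Main results}\label{sec:main}

\paragraph{Notations}
We write $\|\cdot\|$ for Hilbert space norms and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. We put $\|\sigma\|_2^2=\E\sigma(g)^2$ with $g\sim\mathcal N(0,1)$, and
\[
K_{N,\lambda}=K_N+\lambda\Id,\qquad\lambda_*=\lambda+\lambda_{\min}(K).
\]
We consider only those $\lambda\ge0$ for which $\lambda_*>0$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

\subsection{Model Assumptions}

\begin{assumption}\label{as:W}
The rows $w_1,\dots,w_N$ of $W$ are independent $\mathcal N(0,\Id_d)$ vectors.
\end{assumption}

\begin{assumption}\label{as:sigma}
The activation $\sigma:\R\to\R$ is $L$-Lipschitz.
\end{assumption}

This covers ReLU, leaky ReLU, GELU, softplus, sigmoid, tanh and cosine. It excludes the discontinuous and superlinear activations allowed in \cite{WZ23}, and for those we do not improve on that paper. The matrix $X$ is deterministic and arbitrary. Points may be clustered or repeated, and $d$ and $n$ are unrelated.

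\subsection{A Deviation Inequality for Lipschitz Images of Gaussian Vectors}

\begin{theorem}[Nonlinear deviation inequality]\label{thm:main}
Let $Z,Z_1,\dots,Z_N$ be independent $\mathcal N(0,\Sigma)$ vectors in $\R^k$. Let $F$ be an $L$-Lipschitz map from $\R^k$ to a real separable Hilbert space, and put
\[
\Delta=\sup_{\|v\|=1}\bigg|\Big(\frac1N\sum_{a=1}^N\ip v{F(Z_a)}^2\Big)^{1/2}-\Big(\E\ip v{F(Z)}^2\Big)^{1/2}\bigg| .
\]
Then $\E\Delta\le CL\sqrt{\Tr\Sigma/N}$. For every $u>0$, with probability at least $1-e^{-u}$,
\[
\Delta\le\frac{L}{\sqrt N}\Big(C\sqrt{\Tr\Sigma}+\sqrt{2u\|\Sigma\|}\Big).
\]
\end{theorem}

\begin{remark}[Comparison with the linear case]
For $F(z)=z$, this is the Gaussian matrix deviation inequality on an ellipsoid \cite{LMPV17}, which implies the upper bound of \cite{KL17}. For nonlinear $F$, a marginal $\ip v{F(Z)}$ can be supported on an event of probability $1/N$, so the sub-Gaussian theory does not apply.
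\end{remark}

The first ingredient of the proof is an inequality for deterministic vectors.

\begin{prop}[Refined Rudelson inequality]\label{prop:rud}
Let $\Psi=[\psi_1,\dots,\psi_N]\in\R^{n\times N}$, and let $\Psi_S$ consist of the columns indexed by $S$. For independent uniform signs $\epsilon_a$,
\[
\E\Big\|\sum_{a=1}^N\epsilon_a\psi_a\psi_a^\top\Big\|\le7\,\|\Psi\|\max_{|S|\le\lceil\log(en)\rceil}\|\Psi_S\| .
\]
\end{prop}

Rudelson's inequality is the weaker form obtained from $\|\Psi_S\|\le\sqrt{|S|}\max_a\|\psi_a\|$. His logarithm can therefore be needed only when some set of about $\log n$ vectors is far from orthogonal.

The second ingredient rules out such sets for Lipschitz images of a Gaussian vector. By isoperimetry, if a Lipschitz function is rarely large, then its tail decays exponentially at a high rate. The rate depends on where the sample lies. We show that the samples with a slow rate $\kappa$ are rare enough for a union bound over them to cost only $e^{O(\kappa)}$. This is the main use of $\Tr\Sigma$. Since the cost and the rate are of the same order, the overlaps within any cluster of feature vectors have a bounded sum.

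\subsection{Concentration of the Conjugate Kernel}

For the matrices in \eqref{eq:CK}, define
\[
\Delta(X)=\sup_{\|v\|=1}\big|(v^\top K_Nv)^{1/2}-(v^\top Kv)^{1/2}\big| .
\]

\begin{theorem}[Kernel approximation for arbitrary data]\label{thm:CK}
Let Assumptions~\ref{as:W} and~\ref{as:sigma} hold and let $X\in\R^{d\times n}$. Then $\E\Delta(X)\le CL\|X\|_F/\sqrt N$, and with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:DeltaX}
\Delta(X)\le\frac L{\sqrt N}\big(C\|X\|_F+\sqrt{2u}\,\|X\|\big).
\end{equation}
Moreover, for every $W$ and every $\lambda$,
\begin{equation}\label{eq:rel}
\big\|K_\lambda^{-1/2}(K_N-K)K_\lambda^{-1/2}\big\|\le\frac{2\Delta(X)}{\sqrt{\lambda_*}}+\frac{\Delta(X)^2}{\lambda_*},
\qquad
\max_j\Big|\sqrt{\lambda_j(K_N)}-\sqrt{\lambda_j(K)}\Big|\le\Delta(X),
\end{equation}
where $\lambda_j$ denotes the $j$-th largest eigenvalue.
\end{theorem}

For unit-length inputs, $\|X\|\le\|X\|_F=\sqrt n$. Taking $\lambda=0$ shows that a width of order $L^2n/\lambda_{\min}(K)$ gives $K_N\succeq K/2$ with probability $0.99$.

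There is also a version for function spaces. The unit balls of the kernel space \cite{Bac17} and of the finite network are
\[
\mathcal B=\big\{x\mapsto\E_w[g(w)\sigma(\ip wx)]:\E g(w)^2\le1\big\},\qquad
\mathcal B_N=\{f_\theta:\|\theta\|\le1\}.
\]

\begin{cor}[Approximation of the whole kernel ball]\label{cor:ball}
Let Assumptions~\ref{as:W} and~\ref{as:sigma} hold, and let $\mu$ be a probability measure on $\R^d$ with $r^2=\int\|x\|^2d\mu<\infty$. The Hausdorff distance in $L^2(\mu)$ satisfies
\[
\E\,d_H(\mathcal B,\mathcal B_N)\le\frac{CLr}{\sqrt N}.
\]
\end{cor}

For one fixed target, the rate $N^{-1/2}$ is the usual Monte Carlo rate. Here a single draw of $W$ serves all targets, with no increase in norm and no logarithm.

\begin{remark}[Biases and Fourier features]
Gaussian biases are covered by appending a constant coordinate to the data. For the Fourier features of the Gaussian kernel, $K_N$ is the sum of a cosine CK and a sine CK, and the deviation of the sum is at most the sum of the two deviations. Since $K_N$ is then translation invariant, $\E\Delta(X)\le C(\sum_i\|x_i-\bar x\|^2/N)^{1/2}$, where $\bar x$ is the mean input.
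\end{remark}

\subsection{Concentrations of the RFRR When \texorpdfstring{$N\gtrsim n/\lambda_*$}{N is of order n/lambda}}

In this subsection, Assumptions~\ref{as:W} and~\ref{as:sigma} hold and $\|x_i\|=1$ for all $i$. For labels $y\in\R^n$, the two predictors are
\[
\hat f^{(\RF)}_\lambda(x)=K_N(x,X)K_{N,\lambda}^{-1}y,\qquad
\hat f^{(\KK)}_\lambda(x)=K(x,X)K_\lambda^{-1}y,
\]
where $K_N(x,X)=N^{-1}\sigma(Wx)^\top\sigma(WX)$ and $K(x,X)$ is its mean. Fix $u>0$ and put
\[
\delta_\lambda=L\sqrt{\frac{n+u\|X\|^2}{\lambda_*N}} .
\]

\subsubsection{Training Error and Cross-validations Approximation}

The training error, the leave-one-out cross-validation and the generalized cross-validation of KRR have the standard closed forms (see \cite{WZ23})
\[
E^{(\KK,\lambda)}_{\rm train}=\frac{\lambda^2}n\|K_\lambda^{-1}y\|^2,\quad
\CV^{(\KK,\lambda)}=\frac1n\sum_{i=1}^n\frac{[K_\lambda^{-1}y]_i^2}{[K_\lambda^{-1}]_{ii}^2},\quad
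\GCV^{(\KK,\lambda)}=\frac{n^{-1}\|K_\lambda^{-1}y\|^2}{(n^{-1}\Tr K_\lambda^{-1})^2}.
\]
Those of RFRR are obtained by replacing $K_\lambda$ with $K_{N,\lambda}$.

\begin{theorem}\label{thm:train}
With probability at least $1-e^{-u}$, the following holds for all $y\in\R^n$ and all $\lambda$ with $\delta_\lambda\le c$. With $J=y^\top K_\lambda^{-1}y/(n\lambda_*)\le\|y\|^2/(n\lambda_*^2)$,
\begin{align*}
\big|E^{(\RF,\lambda)}_{\rm train}-E^{(\KK,\lambda)}_{\rm train}\big|&\le C\delta_\lambda\,\lambda^2J,\\
\big|\CV^{(\RF,\lambda)}-\CV^{(\KK,\lambda)}\big|+\big|\GCV^{(\RF,\lambda)}-\GCV^{(\KK,\lambda)}\big|&\le C\delta_\lambda\,(\lambda+\|\sigma\|_2^2)^2J .
\end{align*}
\end{theorem}

The event does not depend on $\lambda$, so the bounds also hold at a value in this range that is selected by cross-validation.

\subsubsection{Generalization Error Approximation}

Let the test point $x$ have any distribution on the unit sphere. Let the labels $y$ and the target $f^*$ be random, with $\E f^*(x)^2<\infty$. We take $(y,f^*)$, $x$ and $W$ to be independent, and set
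\[
\mathcal L(\hat f)=\E\big[(\hat f(x)-f^*(x))^2\mid W\big].
\]

\begin{theorem}\label{thm:test}
With probability at least $1-e^{-u}$, for all $\lambda$ with $\delta_\lambda\le c$ and all $B$ with $\E yy^\top\preceq BK_\lambda$,
\[
\Big|\mathcal L(\hat f^{(\RF)}_\lambda)^{1/2}-\mathcal L(\hat f^{(\KK)}_\lambda)^{1/2}\Big|\le C\delta_\lambda\sqrt{B\,(\lambda_*+\|\sigma\|_2^2)} .
\]
\end{theorem}

For an example, take the teacher of \cite{WZ23}: $f^*(x)=\tau(\ip\beta x)$ with $\beta\sim\mathcal N(0,\Id)$, observed with independent centered noise of variance $\nu^2$. Suppose that the Hermite coefficients satisfy $|\zeta_k(\tau)|\le A|\zeta_k(\sigma)|$ for all $k$. Since $K=\sum_k\zeta_k(\sigma)^2(X^\top X)^{\odot k}$, where $\odot$ denotes entrywise powers, we may take $B=A^2+\nu^2/\lambda_*$. The test point need not be separated from the training data.

\subsection{Lower Bounds on the Width}

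\begin{prop}[Optimality]\label{prop:lower}
Let Assumptions~\ref{as:W} and~\ref{as:sigma} hold, let $\|x_i\|=1$ for all $i$, and suppose that $\lambda_{\min}(K)\ge\lambda_0>0$.
\begin{enumerate}
\item[(a)] If $N\ge n\ge8\|\sigma\|_2^2/\lambda_0$, then $\E\Delta(X)\ge c'\sqrt{n/N}$, where $c'>0$ depends only on $L$, $\|\sigma\|_2$ and $\lambda_0$.
\item[(b)] For all $N$ and $\lambda\ge0$, we have $\E\|K_\lambda^{-1/2}(K_N-K)K_\lambda^{-1/2}\|\ge\lambda_0n/(\lambda_*N)-1$.
\end{enumerate}
\end{prop}

By \cite[Proposition 2.4]{WZ23}, the eigenvalue hypothesis holds for large $n$ under the $\ell$-orthonormality assumption of that paper. For Lipschitz activations on such data, $\E\Delta(X)$ is therefore exactly of order $\sqrt{n/N}$ for $N\ge n$. For other data, a width smaller than $n/\lambda_*$ may suffice.

The next result shows that Theorem~\ref{thm:CK} depends on the form $\sigma(\ip w{x_i})$ of the features.

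\begin{prop}[General Lipschitz features need more]\label{prop:counter}
Let $n\to\infty$ along powers of two. There are $\sqrt2$-Lipschitz functions $\phi_1,\dots,\phi_n:\R^n\to[-1,1]$ with the following property. Let $K_N=N^{-1}\sum_a\phi(w_a)\phi(w_a)^\top$ with independent standard Gaussian $w_a$, and let $K=\E K_N$. If $n\le N\le n\sqrt{\log n}/13$, then with probability tending to one,
\[
\big\|(K+\Id)^{-1/2}(K_N-K)(K+\Id)^{-1/2}\big\|\ge1 .
\]
\end{prop}

\section{Conclusion}

With Gaussian weights, a Lipschitz activation and unit-length inputs, a width of order $n/\lambda_*$ suffices for relative approximation of the kernel on every dataset. This order is necessary when $\lambda_{\min}(K)$ is bounded below. For such activations, near-orthogonality enters the width requirement only through $\lambda_{\min}(K)$.

The absolute constant in our proof is very large, and a constant of practical size would need a different argument. We also do not know whether the bound holds for the step activation, or for non-Gaussian weights.

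\appendix

\section{Additional Notations and Gaussian Tools}

For a random scalar or matrix $Y$, put $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$. We write $\E[Y;A]=\E[Y\one_A]$, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. Let $\gamma$ be the standard Gaussian measure on $\R^k$, let $\mathbb B$ be the closed unit ball, and let $Q(a)=\P(g>a)$ for $g\sim\mathcal N(0,1)$. We use three classical results.

\begin{enumerate}
\item[(G1)] \emph{Isoperimetry and concentration} \cite{Led01}. If $\gamma(A)\ge1-Q(a)$, then $\gamma(A+r\mathbb B)\ge1-Q(a+r)$ for $r\ge0$. A $\vartheta$-Lipschitz function exceeds its $\gamma$-mean by more than $\vartheta\sqrt{2u}$ with probability at most $e^{-u}$.
\item[(G2)] \emph{Shift inequality} \cite{KuL98}. If $\gamma(A)\ge1/2$, then $\gamma(A+y)\ge Q(\|y\|)$ for all $y\in\R^k$.
\item[(G3)] \emph{Hypercontractivity} \cite{Nel73}. For a centered Gaussian vector $Z$, put $P_tf(z)=\E f(e^{-t}z+\sqrt{1-e^{-2t}}Z)$. Then $\|P_tf(Z)\|_{L^{2+2t}}\le\|f(Z)\|_{L^2}$ for $t\ge0$.
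\end{enumerate}

If $Y\ge0$ and $\E e^Y\le e^x$, then $\P(Y>x+r)\le e^{-r}$ for $r\ge0$, and hence
\begin{equation}\label{eq:expmom}
\|Y\|_{L^q}\le x+q\qquad(q\ge1).
\end{equation}
A binomial variable $Y$ satisfies $\E e^Y\le e^{2\E Y}$.

\begin{lemma}\label{lem:decay}
Let $Z$ be a Gaussian vector with any mean and with covariance $\preceq\vartheta^2\Id$. Let $f$ be $1$-Lipschitz and $h>0$. Suppose that $\P(f(Z)>h/2)\le e^{-\kappa}$, where $\kappa$ exceeds an absolute constant. Then
\[
\P(f(Z)>h)\le\P(f(Z)>h/2)\,e^{-h\sqrt\kappa/(2\vartheta)} .
\]
\end{lemma}

\begin{proof}
We may assume that $\P(f(Z)>h/2)=Q(a)$ with $a$ finite. For large $\kappa$ we have $Q(\sqrt\kappa)>e^{-\kappa}$, so $a\ge\sqrt\kappa$. The variable $f(Z)$ is a $\vartheta$-Lipschitz function of a standard Gaussian vector, so (G1) gives $\P(f(Z)>h)\le Q(a+h/(2\vartheta))$. Finally, $Q(a+r)\le Q(a)e^{-ar}$ for $a,r\ge0$.
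\end{proof}

\section{Proofs of Main Results in Section~\ref{sec:main}}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:rud}}

We prove a more flexible statement. Fix $\Psi=[\psi_1,\dots,\psi_N]\in\R^{n\times N}$ and an integer $p\ge1$. For $\chi=[\chi_1,\dots,\chi_N]\in\R^{n\times N}$, let $\Theta(\chi)\ge0$ be the smallest number such that
\begin{equation}\label{eq:Theta}
\sum_{|S|\le p}\Big\|\sum_{a\in S}\ip{\psi_a}{u_{S\setminus a}}\,\chi_a\Big\|^2\le\Theta(\chi)^2\sum_{|T|<p}\|u_T\|^2
\end{equation}
for all families of vectors $u_T\in\R^n$. Here $S$ and $T$ range over subsets of $\{1,\dots,N\}$. The map $\chi\mapsto\Theta(\chi)$ is a seminorm.

\begin{lemma}\label{lem:fock}
Let $M=\sum_a\epsilon_a\psi_a\psi_a^\top$.
\begin{enumerate}
\item[(i)] $\|M\|_{L^{2p}}\le2e\,\Theta(\Psi)+e^{1-p}\big(\sum_a\|\psi_a\|^4\big)^{1/2}$.
\item[(ii)] $\Theta(\chi)\le\|\Psi\|\max_{|S|\le p}\|\chi_S\|$.
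\item[(iii)] Suppose that $\|\chi_a\|\le b$ and $\|\psi_a\|\le b'$ for all $a$, and let $\tau\ge0$. Join $a\ne a'$ by an edge if $|\ip{\chi_a}{\chi_{a'}}|>\tau$, and let $\mathsf d$ be the maximum degree of this graph. Then
\[
\Theta(\chi)^2\le(b^2+p\tau)\|\Psi\|^2+(bb')^2p\,\mathsf d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand a function $u:\{\pm1\}^N\to\R^n$ as $u=\sum_Tu_T\prod_{a\in T}\epsilon_a$, so that $\|u\|_{L^2}^2=\sum_T\|u_T\|^2$. Multiplication by $\epsilon_a$ either adds $a$ to $T$ or removes it. Hence $Mu=\mathcal Au+\mathcal A^*u$, where
\[
(\mathcal Au)_S=\sum_{a\in S}\psi_a\psi_a^\top u_{S\setminus a},\qquad
(\mathcal A^*u)_T=\sum_{a\notin T}\psi_a\psi_a^\top u_{T\cup a},
\]
and these two operators are adjoint.

Write $\Theta=\Theta(\Psi)$, and let $u$ have degree less than $p$. By \eqref{eq:Theta}, $\|\mathcal Au\|_{L^2}\le\Theta\|u\|_{L^2}$. Since $\mathcal A^*u$ also has degree less than $p$,
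\[
\|\mathcal A^*u\|_{L^2}^2=\E\ip u{\mathcal A\mathcal A^*u}\le\Theta\|u\|_{L^2}\|\mathcal A^*u\|_{L^2}.
\]
Thus $\|Mu\|_{L^2}\le2\Theta\|u\|_{L^2}$. Apply this to $u=M^je_i$, which has degree at most $j$, for $1\le j<p$. Summing over the basis vectors $e_i$ gives
\[
\E\|M\|^{2p}\le\sum_i\E\|M^pe_i\|^2\le(2\Theta)^{2p-2}\,\E\|M\|_F^2=(2\Theta)^{2p-2}\sum_a\|\psi_a\|^4 .
\]
Take the $2p$-th root and use $x^{1-1/p}y^{1/p}=(ex)^{1-1/p}(e^{1-p}y)^{1/p}\le ex+e^{1-p}y$.

(ii) Put $c_{S,a}=\ip{\psi_a}{u_{S\setminus a}}$. The term indexed by $S$ in \eqref{eq:Theta} is at most $\|\chi_S\|^2\sum_{a\in S}c_{S,a}^2$, and
\begin{equation}\label{eq:csum}
\sum_S\sum_{a\in S}c_{S,a}^2=\sum_T\sum_{a\notin T}\ip{\psi_a}{u_T}^2\le\|\Psi\|^2\sum_T\|u_T\|^2 .
\end{equation}

(iii) Since $2|c_{S,a}c_{S,a'}|\le c_{S,a}^2+c_{S,a'}^2$, the same term is at most
\[
\sum_{a\in S}c_{S,a}^2\sum_{a'\in S}|\ip{\chi_a}{\chi_{a'}}|\le\sum_{a\in S}c_{S,a}^2\Big(b^2+p\tau+b^2\,\#\{a'\in S\setminus a:a'\sim a\}\Big).
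\]
The first two summands are handled by \eqref{eq:csum}. The third, summed over $S$, is at most
\[
b^2\sum_T\sum_{a'\in T}\sum_{a\sim a'}\ip{\psi_a}{u_T}^2\le(bb')^2p\,\mathsf d\sum_T\|u_T\|^2 .\qedhere
\]
\end{proof}

Proposition~\ref{prop:rud} follows from (i) and (ii) with $p=\lceil\log(en)\rceil$. Indeed, $e^{1-p}\le1/n$, we have $\sum_a\|\psi_a\|^4\le n\|\Psi\|^2\max_a\|\psi_a\|^2$, and $2e+1\le7$. \qed

\subsection{Concentration at a Single Scale}

The following proposition is the core of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:scale}
There is an absolute constant $m_0$ with the following property. Let $Z,Z_1,\dots,Z_N$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ invertible and $\Tr\Sigma\le1$. Let $\psi:\R^k\to\R^n$ be $1$-Lipschitz with $\E\psi(Z)\psi(Z)^\top\preceq m^{-1}\Id$, where $m_0\le m\le N$. Then
\[
Y=\sqrt{\frac mN}\,\Big\|\sum_{a=1}^N\big(\psi(Z_a)\psi(Z_a)^\top-\E\psi(Z)\psi(Z)^\top\big)\Big\|
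\]
satisfies $\E(Y-C)_+\le Ce^{-c\sqrt{\log m}}$.
\end{prop}

Throughout this subsection we keep these hypotheses and write
\[
\Lambda=\log m,\qquad s=N/m\ge1,\qquad q=\sqrt\Lambda .
\]
We take $m_0$ large enough for all the numerical inequalities in $\Lambda$ below. When no argument is shown, a function is evaluated at $Z$.

We first show that a single feature vector is bounded, except with probability much smaller than $1/m$.

\begin{lemma}\label{lem:norm}
Let $\Omega=\{\|\psi\|\le6,\ \|Z\|\le3\sqrt\Lambda\}$. Then $\E[\|\psi\|^4;\Omega^c]\le Cm^{-1}e^{-\sqrt\Lambda}$.
\end{lemma}

\begin{proof}
Let $h\ge2$. For every unit vector $v$ we have $\P(\ip v\psi>h/2)\le1/m$. Lemma~\ref{lem:decay} with $\vartheta=1$ gives
\begin{equation}\label{eq:weak}
\P(\ip v\psi>h)\le\beta:=m^{-1}e^{-h\sqrt\Lambda/2}.
\end{equation}
We claim that $\P(\|\psi\|>h+4)\le\beta$. Write $Z=\Sigma^{1/2}g$ and $A=\{g:\|\Sigma^{1/2}g\|\le2\}$, so that $\gamma(A)\ge1/2$. Choose $r\ge0$ with $Q(r)>\beta$.

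Suppose that $g\in A+y$ with $\|y\|\le r$, and that $\|\psi(\Sigma^{1/2}g)\|>h+4$. Let $v$ be the direction of $\psi(\Sigma^{1/2}g)$. Every $g'\in A+y$ has $\|\Sigma^{1/2}(g'-g)\|\le4$, and hence $\ip v{\psi(\Sigma^{1/2}g')}>h$. By (G2), $\gamma(A+y)\ge Q(r)>\beta$, which contradicts \eqref{eq:weak}.

So $\|\psi\|\le h+4$ on $A+r\mathbb B$. By (G1), the complement of this set has measure at most $Q(r)$. Letting $Q(r)$ decrease to $\beta$ proves the claim.

Integrating the claim over $h$ gives $\E[\|\psi\|^4;\|\psi\|>6]\le Cm^{-1}e^{-\sqrt\Lambda}$. Since $\E\|Z\|\le1$, (G1) gives $\P(\|Z\|>3\sqrt\Lambda)\le m^{-2}$. The rest of $\Omega^c$ therefore contributes at most $6^4m^{-2}$.
\end{proof}

Next we attach to each sample a \emph{level}, which records a decay rate that is valid for that sample. Let $\mathcal D=\{2^j\sqrt\Lambda:j=0,1,2,\dots\}$.

\begin{lemma}\label{lem:level}
On an enlarged probability space there is a random variable $R\in\mathcal D$ such that, for every $\kappa\in\mathcal D$:
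\begin{enumerate}
\item[(i)] $\P(R=\kappa)\le e^{8\kappa}/m$;
\item[(ii)] if $f$ is $1$-Lipschitz, $h>0$ and $\P(f>h/2)\le e^{\sqrt\Lambda}/m$, then
\[
\P(f>h,\ R\ge\kappa)\le\P(f>h/2)\,e^{-h\kappa/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_\kappa=Z+\kappa^{-1/2}g'$, with $g'$ an independent standard Gaussian vector. Given $U_\kappa$, the vector $Z$ is Gaussian with covariance $(\Sigma^{-1}+\kappa\Id)^{-1}\preceq\kappa^{-1}\Id$. Define
\[
\rho_\kappa=\int\Big(\frac{d\P_{Z\mid U_\kappa}}{d\P_Z}\Big)^2d\P_Z\ \ge1,
\]
which is a function of $U_\kappa$. For a pair of scalar Gaussians with correlation $r$, a Gaussian integral shows that the mean of this quantity is $(1-r^2)^{-1}$. Multiplying over an eigenbasis of $\Sigma$ gives
\[
\E\rho_\kappa=\det(\Id+\kappa\Sigma)\le e^{\kappa}.
\]
Let $A_\kappa=\{\rho_\kappa>me^{-3\kappa}\}$. Then $\P(A_\kappa)\le e^{4\kappa}/m$, and $A_\kappa$ is certain once $3\kappa>\Lambda$. Define $R$ as the least $\kappa\in\mathcal D$ for which $A_{2\kappa}$ occurs. This gives (i).

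For $\kappa=\sqrt\Lambda$, part (ii) follows from Lemma~\ref{lem:decay} with $\vartheta=1$, because $\P(f>h/2)\le e^{-\Lambda/4}$. For larger $\kappa$, the event $R\ge\kappa$ is contained in $A_\kappa^c$. On $A_\kappa^c$, the Cauchy--Schwarz inequality gives
\[
\P(f>h/2\mid U_\kappa)\le\big(\rho_\kappa\,\P(f>h/2)\big)^{1/2}\le e^{-\kappa}.
\]
Apply Lemma~\ref{lem:decay} conditionally, with $\vartheta=\kappa^{-1/2}$. On $A_\kappa^c$ it gives
$\P(f>h\mid U_\kappa)\le\P(f>h/2\mid U_\kappa)e^{-h\kappa/2}$. Integrate this over $A_\kappa^c$.
\end{proof}

We divide $\Omega$ into two groups according to the level, and assign an integer $p$ to each:
\[
G_1=\Omega\cap\{R\le\Lambda^{2/3}\},\quad p=\lceil4\Lambda^{2/3}\rceil;\qquad\qquad
G_2=\Omega\cap\{R>\Lambda^{2/3}\},\quad p=\lceil\Lambda\rceil .
\]
For either group $G$ and its integer $p$,
\begin{equation}\label{eq:group}
q\le p\le2\Lambda,\qquad\P(G)\le2e^{2p}/m .
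\end{equation}
The last bound follows from Lemma~\ref{lem:level}(i) for $G_1$ and is trivial for $G_2$.

We also divide $\psi$ into a smooth part and a remainder:
\[
\psi=\xi+\eta,\qquad\xi=P_t\psi,\qquad t=\Lambda^{-9/10}.
\]
Both parts are $2$-Lipschitz and have second-moment matrices $\preceq4m^{-1}\Id$. Since $\psi$ is $1$-Lipschitz and $\E\|Z\|\le1$, on $\Omega$ we have
\[
\|\eta\|\le t\|Z\|+\sqrt{2t}\le5\Lambda^{-2/5},\qquad\|\xi\|\le7 .
\]
The next lemma says that each part rarely has a noticeable component in a fixed small subspace.

\begin{lemma}\label{lem:overlap}
Let $G\in\{G_1,G_2\}$ and $\chi\in\{\xi,\eta\}$. There are numbers $b\le7$ and $h_0>0$ with $p\,b\,h_0\le14$ such that $\|\chi\|\le b$ on $G$ and the following holds. For every subspace $V$ with $\dim V\le p$ and every $\kappa\in\mathcal D$, the variable $H=\|\Pi_V\chi\|$ satisfies
\begin{equation}\label{eq:overlap}
\E\big[e^{\kappa H/32};\ H>h_0,\ R\ge\kappa,\ G\big]\le\Lambda^{-4}m^{-1}.
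\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove
\begin{equation}\label{eq:tail}
\P(H>h,\ R\ge\kappa,\ G)\le\Lambda^{-5}m^{-1}e^{-h\kappa/16}\qquad(h\ge h_0),
\end{equation}
since integration by parts then bounds the left side of \eqref{eq:overlap} by $2\Lambda^{-5}m^{-1}$.

The function $H/2$ is $1$-Lipschitz, and $\E H^2\le4p/m\le8\Lambda/m$. For $h\ge1/\Lambda$, Markov's inequality and Lemma~\ref{lem:level}(ii) give
\begin{equation}\label{eq:basic}
\P(H>h/2)\le\frac{32\Lambda^3}m,\qquad\P(H>h,\ R\ge\kappa)\le\P(H>h/2)\,e^{-h\kappa/8}.
\end{equation}

\emph{Case 1: $\chi=\xi$.} Take $b=7$ and $h_0=1/\Lambda$. Pointwise, $H\le P_t\|\Pi_V\psi\|$, so (G3) gives $\|H\|_{L^{2+2t}}^2\le p/m$. Therefore
\[
\P(H>h_0/2)\le(8\Lambda^3/m)^{1+t}\le64\Lambda^6e^{-\Lambda^{1/10}}m^{-1}\le\Lambda^{-5}m^{-1}.
\]
Together with the second bound in \eqref{eq:basic}, this proves \eqref{eq:tail}.

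\emph{Case 2: $\chi=\eta$ and $G=G_1$.} Take $b=h_0=5\Lambda^{-2/5}$. Then $pbh_0\le C\Lambda^{-2/15}\le14$, and the event in \eqref{eq:tail} is empty.

\emph{Case 3: $\chi=\eta$ and $G=G_2$.} Take $b=5\Lambda^{-2/5}$ and $h_0=\Lambda^{-3/5}$. Let $\kappa'$ be the least element of $\mathcal D$ with $\kappa'\ge\kappa$ and $\kappa'>\Lambda^{2/3}$. On the event in \eqref{eq:tail} we have $R\ge\kappa'$. For $h\ge h_0$, \eqref{eq:basic} bounds its probability by
\[
32\Lambda^3m^{-1}e^{-h\kappa'/8}\le32\Lambda^3e^{-\Lambda^{1/15}/16}\,m^{-1}e^{-h\kappa/16},
\]
which proves \eqref{eq:tail}.
\end{proof}

Let $(Z_a,R_a)$, $a\le N$, be independent copies of $(Z,R)$. Fix a group $G$ and a part $\chi$, and let $I$ be the set of indices $a$ whose sample lies in $G$. Put $\psi_a=\psi(Z_a)\one_{a\in I}$ and $\chi_a=\chi(Z_a)\one_{a\in I}$. We also write $\chi$ for the matrix with columns $\chi_a$.

\begin{lemma}\label{lem:sparse}
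If $s<\Lambda^3$, then $\big\|\max_{|S|\le p}\|\chi_S\|\big\|_{L^{2q}}\le C$.
\end{lemma}

\begin{proof}
Call a sequence $(a_1,\dots,a_j)$ of $j\le p$ distinct elements of $I$ a \emph{chain} if, for $2\le i\le j$,
\[
R_{a_i}\ge R_{a_1}\quad\text{and}\quad H_i:=\|\Pi_{V_{i-1}}\chi_{a_i}\|>h_0,\qquad\text{where }V_{i-1}=\operatorname{span}(\chi_{a_1},\dots,\chi_{a_{i-1}}).
\]
Its \emph{weight} is $\sum_{i\ge2}H_i$. Let $\Xi$ be the largest weight of a chain, with $\Xi=0$ if $I$ is empty. We first show that
\begin{equation}\label{eq:chains}
\max_{|S|\le p}\|\chi_S\|^2\le(b+\Xi)^2+pbh_0 .
\end{equation}
The vectors $\chi_{a_i}-\Pi_{V_{i-1}}\chi_{a_i}$, with $V_0=\{0\}$, are orthogonal and have norm at most $b$. So the matrix formed by the vectors of a chain has norm at most $b+\Xi$.

Given $S\subseteq I$ with $|S|\le p$, partition it greedily into chains. Start from an unused index of least level. Append unused indices whose projection onto the current span has norm greater than $h_0$, one at a time, until none is left. Then start a new chain. By construction, vectors from different chains have inner product at most $bh_0$ in absolute value. The Gram matrix of $\chi_S$ is thus the sum of a block diagonal matrix of norm at most $(b+\Xi)^2$ and a matrix with entries bounded by $bh_0$. This proves \eqref{eq:chains}.

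Now fix $\kappa\in\mathcal D$. For each sequence of distinct indices, integrate out the samples from last to first. Use \eqref{eq:overlap} for $a_j,\dots,a_2$ and Lemma~\ref{lem:level}(i) for $a_1$. Since $s<\Lambda^3$ and $\kappa\ge\sqrt\Lambda$,
\[
\E\sum_{\text{chains with }R_{a_1}=\kappa}e^{\kappa\cdot\text{weight}/32}
\le\frac{Ne^{8\kappa}}m\sum_{j\ge0}\Big(\frac N{\Lambda^4m}\Big)^j\le2\Lambda^3e^{8\kappa}\le e^{9\kappa}.
\]
By Markov's inequality, for $x\ge0$,
\[
\P\big(\Xi>32(10+x)\big)\le\sum_{\kappa\in\mathcal D}e^{-(1+x)\kappa}\le e^{-x\sqrt\Lambda}.
\]
As $q=\sqrt\Lambda$, this gives $\|\Xi\|_{L^{2q}}\le C$. The lemma follows from \eqref{eq:chains}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
Fix a group $G$. Let $\Psi=[\psi_1,\dots,\psi_N]$, and put
\[
D_G=\sum_a(\psi_a\psi_a^\top-\E\psi_a\psi_a^\top),\qquad\omega=\|D_G\|_{L^q}<\infty .
\]
Since $\|\Psi\|^2\le s+\|D_G\|$, we have $\|\Psi\|_{L^{2q}}\le(s+\omega)^{1/2}$. We claim that
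\begin{equation}\label{eq:claim}
\|\Theta(\chi)\|_{L^q}\le C(s+\omega)^{1/2}\qquad\text{for }\chi\in\{\xi,\eta\}.
\end{equation}

If $s<\Lambda^3$, this follows from Lemma~\ref{lem:fock}(ii), Lemma~\ref{lem:sparse} and the Cauchy--Schwarz inequality.

If $s\ge\Lambda^3$, use Lemma~\ref{lem:fock}(iii) with $\tau=bh_0$ and $b'=6$. Condition on the sample $a$ and let $V=\operatorname{span}\chi_a$. A neighbor $a'$ of $a$ lies in $I$ and has $\|\Pi_V\chi_{a'}\|>h_0$. By \eqref{eq:overlap} with $\kappa=\sqrt\Lambda$, the degree of $a$ is conditionally binomial with mean at most $s\Lambda^{-4}$. Hence $\E e^{\mathsf d}\le Ne^{2s\Lambda^{-4}}$, and \eqref{eq:expmom} gives
\[
p\|\mathsf d\|_{L^q}\le2\Lambda\big(2s\Lambda^{-4}+\Lambda+\log s+q\big)\le Cs .
\]
Since $b^2+p\tau\le63$, this proves \eqref{eq:claim}.

Now symmetrize, and apply Lemma~\ref{lem:fock}(i) conditionally on the samples. As $q\le2p$ and $\Theta(\Psi)\le\Theta(\xi)+\Theta(\eta)$,
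\[
\omega\le2\Big\|\sum_a\epsilon_a\psi_a\psi_a^\top\Big\|_{L^q}\le C(s+\omega)^{1/2}+Ce^{-p}\,\big\||I|\big\|_{L^q}^{1/2}.
\]
By \eqref{eq:group} and \eqref{eq:expmom}, $\||I|\|_{L^q}\le4se^{2p}+q$, so the last term is at most $C\sqrt s$. Since $s\ge1$, solving for $\omega$ gives $\omega\le C_1\sqrt s$ with $C_1$ absolute. The variable $Y_G=\|D_G\|/\sqrt s$ then satisfies
\[
\E(Y_G-2C_1)_+\le(2C_1)^{1-q}\,\E Y_G^q\le2C_12^{-q}.
\]

Define $Y_{\Omega^c}$ in the same way from the samples in $\Omega^c$. Bounding the operator norm by the Frobenius norm and using Lemma~\ref{lem:norm},
\[
\E Y_{\Omega^c}\le\big(m\,\E[\|\psi\|^4;\Omega^c]\big)^{1/2}\le Ce^{-\sqrt\Lambda/2}.
\]
The proposition follows from $Y\le Y_{G_1}+Y_{G_2}+Y_{\Omega^c}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $Z_a=\Sigma^{1/2}g_a$ with standard Gaussian $g_a$. Then $\Delta$ is an $L\sqrt{\|\Sigma\|/N}$-Lipschitz function of $(g_1,\dots,g_N)$. By (G1), it suffices to bound $\E\Delta$.

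The supremum defining $\Delta$ is an increasing limit of suprema over finite-dimensional subspaces, so we may assume that $F$ takes values in $\R^n$. The cases $L=0$ and $\Sigma=0$ are trivial. After rescaling and restricting to the range of $\Sigma$, we may assume that $L=\Tr\Sigma=1$ and that $\Sigma$ is invertible. Take $m_0$ to be a power of two, and write
\[
K=\E F(Z)F(Z)^\top,\quad K_N=\frac1N\sum_aF(Z_a)F(Z_a)^\top,\quad\Delta_v=\big|(v^\top K_Nv)^{1/2}-(v^\top Kv)^{1/2}\big| .
\]
Let $\mu=\E F(Z)$ and $F_0=F-\mu$. Comparing $Z$ with an independent copy gives $\E\|F_0(Z)\|^2\le1$ and $\E\|F_0(Z)\|^4\le12$.

Comparing both square roots in $\Delta_v$ with $|\ip v\mu|$ gives $\Delta\le(N^{-1}\sum_a\|F_0(Z_a)\|^2)^{1/2}+1$. Hence $\E\Delta\le2$, which settles the case $N<m_0$. Assume from now on that $N\ge m_0$, and let $\|v\|=1$.

\emph{Directions with $v^\top Kv>1/m_0$.} Let $\hat\mu_0$ be the sample mean of the vectors $F_0(Z_a)$, and let $E_0$ be their sample second-moment matrix minus its expectation. Then
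\[
v^\top(K_N-K)v=2\ip v\mu\ip v{\hat\mu_0}+v^\top E_0v .
\]
We have $\Delta_v\le|v^\top(K_N-K)v|/(v^\top Kv)^{1/2}$ and $v^\top Kv\ge\ip v\mu^2$. So $\Delta_v\le2\|\hat\mu_0\|+\sqrt{m_0}\|E_0\|_F$. The right side does not depend on $v$, and its mean is at most $C/\sqrt N$.

\emph{Directions with $v^\top Kv\le1/m_0$.} For each power of two $m\in[m_0,N]$, the map $\psi=(\Id+mK)^{-1/2}F$ satisfies the hypotheses of Proposition~\ref{prop:scale}. Let $Y_m$ be the corresponding variable and $Y^*=\max_mY_m$. Then
\[
\E Y^*\le C+\sum_m\E(Y_m-C)_+\le C+C\sum_{j\ge1}e^{-c\sqrt j}\le C' .
\]
Given $v$, choose the largest such $m$ with $v^\top Kv\le1/m$. Then
\[
|v^\top(K_N-K)v|\le\frac{Y_m}{\sqrt{mN}}\,v^\top(\Id+mK)v\le\frac{2Y^*}{\sqrt{mN}} .
\]
If $2m\le N$, then $v^\top Kv>1/(2m)$, and $\Delta_v\le3Y^*/\sqrt N$. If $2m>N$, then
\[
\Delta_v\le|v^\top(K_N-K)v|^{1/2}\le(3Y^*/N)^{1/2}.
\]
Taking the supremum over $v$ and then the expectation gives $\E\Delta\le C/\sqrt N$. \qed

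\subsection{Proofs of Theorem~\ref{thm:CK} and Corollary~\ref{cor:ball}}

Apply Theorem~\ref{thm:main} with $Z_a=X^\top w_a$, $\Sigma=X^\top X$, and $F$ the entrywise application of $\sigma$. This gives the bound on the mean and \eqref{eq:DeltaX}. For every $v$,
\begin{equation}\label{eq:quad}
|v^\top(K_N-K)v|\le\Delta(X)\|v\|\Big(2(v^\top Kv)^{1/2}+\Delta(X)\|v\|\Big).
\end{equation}
Since $\|v\|^2\le v^\top K_\lambda v/\lambda_*$, the first bound in \eqref{eq:rel} follows. The second follows from the Courant--Fischer formula.

For the corollary, let $\Sigma=\int xx^\top d\mu$. We have
\[
\|\sigma(\ip w\cdot)-\sigma(\ip{w'}\cdot)\|_{L^2(\mu)}\le L\|\Sigma^{1/2}(w-w')\| .
\]
So $\sigma(\ip w\cdot)=F(\Sigma^{1/2}w)$ for an $L$-Lipschitz map $F$ into $L^2(\mu)$. The sets $\mathcal B_N$ and $\mathcal B$ are bounded and convex, and their support functions are the two square roots in the definition of $\Delta$. The Hausdorff distance between such sets equals the supremum over unit vectors of the difference of their support functions. Thus $d_H(\mathcal B,\mathcal B_N)=\Delta$, and $\Tr\Sigma=r^2$. \qed

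\subsection{Proof of Theorem~\ref{thm:train}}

Work on the event \eqref{eq:DeltaX}. If $\delta_\lambda\le c$, then by \eqref{eq:rel} the norm $\rho$ on the left side of \eqref{eq:goal} satisfies $\rho\le C\delta_\lambda\le1/2$. Consequently,
\begin{equation}\label{eq:inv}
(1+\rho)^{-1}K_\lambda^{-1}\preceq K_{N,\lambda}^{-1}\preceq(1-\rho)^{-1}K_\lambda^{-1},\qquad
\big\|K_\lambda^{1/2}K_{N,\lambda}^{-1}K_\lambda^{1/2}-\Id\big\|\le2\rho .
\end{equation}
For $\alpha=K_\lambda^{-1}y$ and $\alpha_N=K_{N,\lambda}^{-1}y$, we obtain $\|\alpha\|\le\sqrt{nJ}$ and $\|\alpha_N-\alpha\|\le2\rho\sqrt{nJ}$.

Each of the three KRR quantities equals $\|D\alpha\|^2/n$ for a diagonal matrix $D$. Its entries are $\lambda$, $1/[K_\lambda^{-1}]_{ii}$ and $n/\Tr K_\lambda^{-1}$, respectively. Since $[K_\lambda^{-1}]_{ii}\ge1/[K_\lambda]_{ii}$, in the last two cases $\|D\|\le\lambda+\|\sigma\|_2^2$. By \eqref{eq:inv}, the corresponding RFRR matrix satisfies $\|D_N-D\|\le\rho\|D\|$. Hence $\|D_N\alpha_N-D\alpha\|\le4\rho\|D\|\sqrt{nJ}$, and
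\[
\frac1n\big|\|D_N\alpha_N\|^2-\|D\alpha\|^2\big|\le16\rho\|D\|^2J .
\]
This gives all three bounds. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

Let $\tilde K_N$ and $\tilde K$ be the kernel matrices of $[X,x]$. Put $\Delta_x=\Delta([X,x])$ and $\bar\Delta=(\E_x\Delta_x^4)^{1/4}$. Theorem~\ref{thm:CK} and Fubini's theorem give $\E\bar\Delta\le CL\sqrt{n/N}$. Since $\|[X,x]\|^2\le2\|X\|^2$, the function $\bar\Delta$ is $L\|X\|\sqrt{2/N}$-Lipschitz in $W$. By (G1), with probability at least $1-e^{-u}$,
\[
\Delta(X)\le\bar\Delta\le C\delta_\lambda\sqrt{\lambda_*},
\]
and the right side does not depend on $\lambda$. We work on this event, where \eqref{eq:inv} holds whenever $\delta_\lambda\le c$.

Let $k_x=K(x,X)^\top$ and $v=(-K_\lambda^{-1}k_x,1)\in\R^{n+1}$. For $\alpha\in\R^n$, a direct computation gives
\[
v^\top(\tilde K_N-\tilde K)\binom\alpha0=K_N(x,X)\alpha-k_x^\top K_\lambda^{-1}K_{N,\lambda}\alpha .
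\]
Write this linear form in $\alpha$ as $z^\top K_\lambda^{1/2}\alpha$. At $\alpha=K_{N,\lambda}^{-1}y$ it equals $\hat f^{(\RF)}_\lambda(x)-\hat f^{(\KK)}_\lambda(x)$. By \eqref{eq:inv} and $\E yy^\top\preceq BK_\lambda$,
\begin{equation}\label{eq:Ey}
\E_y\big(\hat f^{(\RF)}_\lambda(x)-\hat f^{(\KK)}_\lambda(x)\big)^2\le4B\|z\|^2 .
\end{equation}

To bound $z$, note that $K+\lambda_*\Id\preceq2K_\lambda$, and that
\[
v^\top\tilde Kv\le\|\sigma\|_2^2-k_x^\top K_\lambda^{-1}k_x,\qquad\lambda_*\|v\|^2\le\lambda_*+k_x^\top K_\lambda^{-1}k_x .
\]
Apply \eqref{eq:rel} to the data $[X,x]$ with ridge parameter $\lambda_*$. This yields
\[
\|z\|^2\le2\,(\lambda_*+\|\sigma\|_2^2)\Big(\frac{2\Delta_x}{\sqrt{\lambda_*}}+\frac{\Delta_x^2}{\lambda_*}\Big)^2 .
\]
The mean over $x$ of the last factor is at most $C\delta_\lambda^2$. The theorem follows from \eqref{eq:Ey} and the triangle inequality in $L^2$. \qed

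\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\phi=\sigma(X^\top w_1)$.

(a) Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue at most $2\|\sigma\|_2^2$. Since $\Tr K=n\|\sigma\|_2^2$, its rank is at least $n/2$. So $T=\Tr\Pi K\Pi\ge\lambda_0n/2\ge4\|\sigma\|_2^2$, and
\[
N\,\E\|\Pi(K_N-K)\Pi\|_F^2=\E\|\Pi\phi\|^4-\|\Pi K\Pi\|_F^2\ge T^2-2\|\sigma\|_2^2T\ge\frac{\lambda_0^2n^2}8 .
\]
Write $\Delta=\Delta(X)$. By \eqref{eq:quad}, $\|\Pi(K_N-K)\Pi\|\le\Delta(3\|\sigma\|_2+\Delta)$. Therefore
\[
\frac{\lambda_0^2n}{8N}\le\E\big[\Delta^2(3\|\sigma\|_2+\Delta)^2\big]\le(\E\Delta)^{1/2}\big(\E[\Delta^3(3\|\sigma\|_2+\Delta)^4]\big)^{1/2}.
\]
By \eqref{eq:DeltaX} and $N\ge n$, the last factor is at most $C'(n/N)^{3/4}$, where $C'$ depends only on $L$ and $\|\sigma\|_2$. This proves (a).

(b) Since $K_N\succeq\phi\phi^\top/N$,
\[
\E\|K_\lambda^{-1/2}K_NK_\lambda^{-1/2}\|\ge\frac{\Tr KK_\lambda^{-1}}N\ge\frac{\lambda_0n}{\lambda_*N}.
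\]
Subtract $\|K_\lambda^{-1/2}KK_\lambda^{-1/2}\|\le1$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Choose $t$ with $Q(t)=1/n$, so that $t\le\sqrt{2\log n}$. For $w\in\R^n$ with coordinates $w^{(i)}$, let
\[
F_i(w)=\min\Big\{1,\Big(w^{(i)}-\max\big\{t,\max_{j\ne i}w^{(j)}\big\}\Big)_+\Big\}.
\]
At most one $F_i(w)$ is nonzero. Put $\phi=\mathsf HF$, where $\mathsf H$ is an $n\times n$ Hadamard matrix with entries $\pm1$. Each $\phi_j$ is bounded by $1$. It is continuous and piecewise affine with gradient of norm at most $\sqrt2$, so it is $\sqrt2$-Lipschitz.

The matrix $F(w)F(w)^\top$ is diagonal and $\E F_i^2\le1/n$. Hence
\[
K\preceq\Id,\qquad\|K_N\|=\frac nN\max_i\sum_{a=1}^NF_i(w_a)^2 .
\]
Let $N_i$ count the indices $a\le n$ with $w_a^{(i)}\ge t+1$ and $w_a^{(j)}\le t$ for all $j\ne i$. Each such index has $F_i(w_a)=1$. The $N_i$ are multinomial counts with cell probability
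\[
\pi=Q(t+1)(1-1/n)^{n-1}\in\big[n^{-1}e^{-2\sqrt{\log n}},\,n^{-1}\big]
\]
for large $n$. With $r=\lfloor\sqrt{\log n}/4\rfloor$,
\[
\P(N_i\ge r)\ge\binom nr\pi^r(1-\pi)^n\ge\frac14\Big(\frac{n\pi}r\Big)^r\ge n^{-3/4}
\]
for large $n$. Multinomial counts are negatively associated \cite{JP83}, so $\P(\max_iN_i<r)\le(1-n^{-3/4})^n\to0$. Outside this event, $\|K_N\|\ge nr/N\ge3$. The norm in the proposition is then at least $(\|K_N\|-1)/2\ge1$. \qed

\end{document}
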